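# Self-Financed Restarts: Optimal Dynamic Regret from Any Static Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic learning in a non-stationary environment that is fixed in advance but otherwise arbitrary, with no prior information about how much it changes. We propose SFR, a black-box restart scheme. Suppose that a base algorithm has static regret at most $Cn^p$ over $n$ episodes with high probability, where $p\ge 1/2$. We show that over $K$ episodes SFR has regret $\widetilde{\mathcal O}(CS^{1-p}K^p)$ against every benchmark made of $S$ static pieces, without knowing $S$. This is optimal up to logarithmic factors whenever the base algorithm is.

Earlier optimal reductions need the value of every policy to change rarely or slowly. Ours lets rewards, contexts and initial states change in every episode. For linear Markov Decision Processes (MDPs) with dimension $d$, horizon $H$, arbitrary initial states and unknown variation budget $\Delta$, it gives an efficient algorithm with dynamic regret $\widetilde{\mathcal O}(d^{7/6}H^2\Delta^{1/3}K^{2/3}+d^{3/2}H^2\sqrt K)$, improving on the rate $K^{3/4}$. It also gives switching regret of order $\sqrt{SK}$, with $S$ unknown, for adversarial contextual, linear and convex bandits, and for adversarial MDPs with unknown, changing dynamics.

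## 1 Introduction

An agent in a changing world must decide when to discard what it has learned. The usual approach is to forget at a fixed pace, through a sliding window, a discount factor or periodic restarts. For non-stationary linear MDPs, Touati and Vincent (2020) and Zhou et al. (2020) obtain dynamic regret of order $\Delta^{1/4}K^{3/4}$ in this way, while the lower bound is $\Delta^{1/3}K^{2/3}$. Behind this gap lies a general question. *If a problem can be learned when it is static, can it be tracked at the optimal rate when it changes, without knowing how often it changes?*

The strongest general answer so far is the MASTER reduction of Wei and Luo (2021). It compares observed rewards with an optimistic estimate of the optimal value, and restarts when the two disagree. Its guarantee is therefore stated in terms of the variation of policy values. That variation can be linear in $K$ when the initial state, context or action set changes between episodes, even if the unknown model is constant. The same happens when rewards are adversarial and the best policy rarely changes.

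The adversarial case has a further difficulty. Every sequence of rewards is consistent with a benchmark that never switches, so no test can certify that a switch took place. Adapting to an unknown number of switches is impossible against an adaptive adversary (Marinov and Zimmert, 2021). Against an oblivious adversary, progress is recent and specific to particular bandit models (Qian and Wei, 2026; Rumi et al., 2026; Zhang, 2026).

In this work we answer the question positively for every episodic problem in which the environment is oblivious and the agent observes its own reward. Our algorithm, SFR (Self-Financed Restarts), needs only a high-probability static regret bound from its base learner. It restarts once it has collected enough *surplus reward* to pay for a restart, so an unnecessary restart costs nothing. The main work is the converse: a large regret against any switching benchmark forces such a surplus to appear. To our knowledge, no reduction with this guarantee was available even when the number of switches is known.

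## 2 Problem Statement

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. An interval is a set of consecutive integers. For a positive definite matrix $\Lambda$, let $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$. The notation $\widetilde{\mathcal O}$ hides logarithmic factors.

### 2.2 Non-Stationary Episodic Learning and Dynamic Regret

Before the interaction, an adversary fixes environments $M_1,\dots,M_K$. In episode $t$ the agent executes a policy $\pi_t$. It then observes a reward $R_t\in[0,1]$ and arbitrary further feedback, drawn from $M_t(\pi_t)$ independently of the past. Let $v_t(\pi)$ be the mean reward of $\pi$ in $M_t$. A policy may react to anything revealed within the episode, such as a context or a state.

A *benchmark* is a deterministic sequence $f_1,\dots,f_K\in[0,1]$, which may depend on the environments. We define
$$\mathrm{Regret}(K)=\sum_{t=1}^K (f_t-R_t).$$
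The choice $f_t=\sup_\pi v_t(\pi)$ gives the dynamic regret. The choice $f_t=v_t(\pi_t^\circ)$ gives the switching regret against a sequence of policies $\pi^\circ_t$. By Azuma's inequality, replacing $R_t$ by $v_t(\pi_t)$ changes the regret by $\mathcal O(\sqrt{K\log(2/\delta)})$ with probability $1-\delta$.

### 2.3 The Base Algorithm

A base algorithm $\mathsf A$ holds a current policy and changes it when given the outcome of executing that policy. It may be randomized. To *run $\mathsf A$ on a set $E$* means that a fresh copy plays the episodes of $E$ in order and sees no others.

Fix $\delta\in(0,1)$ and put
$$\delta_0=\frac{\delta}{12K^3},\qquad \iota=\log\frac1{\delta_0},\qquad \rho(n)=Cn^p,$$
where $p\in[1/2,1]$. Enlarging $C$ if necessary, we assume $C\ge\sqrt{2\iota}$.

**Definition 1 (Attainable benchmark).** The benchmark $f$ is *attainable* on an interval $I$ if, for every fixed $E\subseteq I$, running $\mathsf A$ on $E$ gives $\sum_{t\in E}(f_t-R_t)\le\rho(|E|)$ with probability at least $1-\delta_0$.

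This is an ordinary static regret bound, because a subsequence of a static instance is again a static instance. For a stochastic algorithm, the optimal value is attainable wherever the model is constant. For an adversarial algorithm, the value of a fixed policy is attainable.

### 2.4 Linear Markov Decision Processes

Our main example has state space $\mathcal X$, finite action set $\mathcal A$ and horizon $H$. Episode $t$ starts at an arbitrary state $s_{t,1}$, fixed in advance. Its rewards $r_{t,h}\in[0,1]$ and transitions satisfy
$$r_{t,h}(s,a)=\phi(s,a)^\top\theta_{t,h},\qquad P_{t,h}(\cdot\mid s,a)=\phi(s,a)^\top\mu_{t,h}(\cdot)$$
for a known feature map $\phi$ into $\mathbb R^d$. We use the usual normalization $\|\phi\|\le1$, $\|\theta_{t,h}\|\le\sqrt d$ and $\|\int V\,d\mu_{t,h}\|\le\sqrt d\|V\|_\infty$.

Here $R_t$ is the total reward of the episode divided by $H$. We write $V^\pi_{t,h}$ and $V^\star_{t,h}$ for the value functions of episode $t$.

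## 3 The Proposed Algorithm

SFR runs in blocks whose nominal length $n$ is a power of two. Within a block we number the episodes $1,\dots,n$ and put $m=1+\log_2 n$.

**Nodes and chains.** A *node* of level $j\in\{0,\dots,m-1\}$ is a dyadic interval $\{a2^j+1,\dots,(a+1)2^j\}\subseteq[n]$. If a node $J$ ends before $n$, its *successor* $J^+$ is the longest node that starts immediately after $J$ and has length at most $2|J|$. A *chain* is a sequence of nodes, each the successor of the previous one.

Lengths never decrease along a chain, and each length occurs at most twice. Since $2/(1-2^{-1/2})<7$, every chain $J_1,\dots,J_k$ satisfies
$$\sum_{i=1}^k\rho(|J_i|)\le7\rho(|J_k|).\tag{1}$$

**Copies and labels.** A block uses a *main* copy of $\mathsf A$, a *filler* copy, and a *challenger* $\mathsf A_J$ for each node $J$ that becomes *active*. Each episode receives an independent uniform label from the $2m+1$ labels
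$$\text{main},\qquad \text{train-}j,\qquad \text{follow-}j\qquad(0\le j<m).$$
For an active node $J$ of level $j$ and $s\in J$, define
$$g_s(J)=R_s\big(\mathbf 1\{s\text{ is train-}j\}-\mathbf 1\{s\text{ is main}\}\big),\qquad X_t(J)=\sum_{s\in J,\ s\le t}g_s(J).$$
Thus $X_t(J)$ is the observed lead of the challenger over the main copy. We write $X(J)$ for its value at the end of $J$.

**Budgets.** Each node independently receives a *grant* with probability $(|J|/n)^{1-p}$. Let $\xi_J$ be the indicator of this event. The budget of $J$ is
$$B(J)=40\rho(|J|)\,\xi_J+\sum_{\substack{J'\text{ active}\\ (J')^+=J}}\Big(B(J')-4\rho(|J'|)+X(J')_+\Big),\tag{2}$$
and $J$ is active if $B(J)\ge4\rho(|J|)$. So an active node pays a fee, earns the positive part of its lead, and passes the balance to its successor. Every term in (2) is nonnegative.

**Statistics.** Let $Z^{\rm main}_t$, $Z^{\rm train}_t$ and $Z^{\rm follow}_t$ be the total rewards collected up to episode $t$ under the three kinds of label. The block monitors
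$$Y_t=\sum_{J\text{ active}}X_t(J)_+,\qquad D_t=mZ_t^{\rm main}-Z_t^{\rm train}.$$
We call $Y_t$ the *earnings*.

> **Algorithm 1: Self-Financed Restarts (SFR)**
>
> Set $n=1$. Until $K$ episodes have been played, run Block($n$). If it triggers, reset $n$ to $1$. Otherwise double $n$.
>
> **Block($n$).** Start fresh main and filler copies. For $t=1,\dots,n$:
>
> 1. For each node $J$ starting at $t$, draw $\xi_J$ and compute $B(J)$. If $J$ is active, start a fresh copy $\mathsf A_J$ and set $x_J=0$.
> 2. Draw the label of $t$. If it has an index $j$, let $J$ be the level-$j$ node containing $t$.
>    - *main:* the main copy plays and is updated.
>    - *train-$j$:* if $J$ is active, $\mathsf A_J$ plays and is updated. Otherwise the filler plays and is updated.
>    - *follow-$j$:* if $J$ is active, execute the current policy of $\mathsf A_J$ with probability $x_J$. In all other cases execute that of the main copy. No copy is updated.
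> 3. For each active $J\ni t$, replace $x_J$ by the projection of $x_J+g_t(J)/\sqrt{|J|}$ onto $[0,1]$.
> 4. If $\max\{Y_t,D_t\}\ge500\,\iota\rho(n)$, the block *triggers* and ends.

**Computational complexity.** At most $m+2$ copies are alive at any time. Each episode executes one policy and updates at most one copy. It also uses $\mathcal O(\log K)$ initializations and arithmetic operations. Hence SFR is efficient whenever $\mathsf A$ is.

## 4 Non-stationary Bandits

Before the general guarantee, we state what it gives when each episode consists of a single decision.

**Proposition 1.** Let an oblivious adversary choose rewards in $[0,1]$, observed under bandit feedback. In each setting below there is an algorithm that does not depend on $S$ and has the following property. For every $S$, with probability $1-\delta$, its regret against the best sequence with at most $S-1$ switches is:

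- (a) $\widetilde{\mathcal O}(\sqrt{SKA\log|\Pi|})$ for contextual bandits with $A$ actions, arbitrary contexts and a finite policy class $\Pi$;
- (b) $\widetilde{\mathcal O}(d\sqrt{SK})$ for linear rewards on a compact subset of $\mathbb R^d$;
- (c) $\widetilde{\mathcal O}(d^{7/2}\sqrt{SK})$ for concave rewards on a convex body in $\mathbb R^d$.

Up to logarithmic factors, each bound equals the worst-case guarantee of the underlying static algorithm when it is told the switching times.

## 5 Theoretical Guarantee of SFR

**Theorem 1 (Regret bound).** There is an absolute constant $c$ with the following property. Suppose $[K]$ can be partitioned into $S$ fixed intervals on each of which $f$ is attainable. Then, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}(K)\le c\,\iota^{5/2}\,C\,S^{1-p}K^p .$$
The algorithm uses only $\mathsf A$, $C$, $p$, $K$ and $\delta$.

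The bound is tight for each problem separately. Call any set of finite sequences of pairs $(M_t,f_t)$ a *problem*. Let $\mathfrak R_S(K)$ be the minimax expected regret over concatenations of at most $S$ of its members, with total length $K$.

**Proposition 2 (Lower bound).** For all positive integers with $n_1+\dots+n_S=K$, we have $\mathfrak R_S(K)\ge\sum_i\mathfrak R_1(n_i)$.

In particular, suppose $Cn^p$ is the minimax static rate for $n\approx K/S$. Then Theorem 1 cannot be improved beyond logarithmic factors, even by an algorithm that knows $S$.

| Method | Needs $S$ | Allows values to change in every episode | Regret |
|---|---|---|---|
| Periodic restarts | yes | yes | $S^{1/3}K^{2/3}$ |
| Period tuned by a bandit algorithm | no | yes | $S^{1/3}K^{2/3}+K^{3/4}$ |
| MASTER | no | no | $\sqrt{SK}$ |
| SFR | no | yes | $\sqrt{SK}$ |

*Table 1: Restart schemes for $S$ static pieces and a base algorithm with $\sqrt n$ regret. Only the dependence on $S$ and $K$ is shown.*

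### 5.1 Unknown variation budget

For a linear MDP, put
$$\Delta_t=\max_h\sup_{s,a}\Big(|r_{t,h}-r_{t+1,h}|(s,a)+\|P_{t,h}(\cdot\mid s,a)-P_{t+1,h}(\cdot\mid s,a)\|_1\Big).$$
Let $\Delta=\sum_{t<K}\Delta_t$ and $L=1+|\{t<K:\Delta_t>0\}|$. Changes of the initial state count toward neither quantity. This $\Delta$ is at most the budget of Touati and Vincent (2020), when their differences of measures are taken in total variation.

**Corollary 1.** With LSVI-UCB (Jin et al., 2020b) as base algorithm, SFR runs in polynomial time. Without knowing $L$ or $\Delta$, it guarantees with probability $1-\delta$ that
$$\sum_{t=1}^K\big(V^\star_{t,1}-V^{\pi_t}_{t,1}\big)(s_{t,1})=\widetilde{\mathcal O}\Big(\min\big\{d^{3/2}H^2\sqrt{LK},\ \ d^{7/6}H^2\Delta^{1/3}K^{2/3}+d^{3/2}H^2\sqrt K\big\}\Big).$$

The exponents of $K$, $L$ and $\Delta$ cannot be improved even for two-armed bandits (Proposition 2; Besbes et al., 2014).

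### 5.2 Arbitrary rewards

With an adversarial base algorithm, the variation of the rewards disappears from the bound.

**Corollary 2.** Consider episodic MDPs with a fixed initial state and arbitrary oblivious rewards. Suppose that the unknown transition kernel changes at most $L_P-1$ times. Fix any sequence of policies with at most $S-1$ switches. Without knowing $S$ or $L_P$, SFR has the following regret against this sequence with probability $1-\delta$, in units of total reward:

- (a) $\widetilde{\mathcal O}\big(H|\mathcal X|\sqrt{|\mathcal A|(S+L_P)K}\big)$ for layered tabular MDPs with bandit feedback;
- (b) $\widetilde{\mathcal O}\big(\mathrm{poly}(d,H,\log|\mathcal A|)\sqrt{(S+L_P)K}\big)$ for linear MDPs whose reward parameters are revealed after each episode.

Taking the sequence of optimal policies bounds the dynamic regret in terms of changes of the optimal policy and of the dynamics alone.

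## 6 Technical Highlights

We call the $S$ intervals of Theorem 1 *segments*. Within a block, let $\sigma_t$ be the number of segments that meet $[t]$. For an interval $J$, let
$$G(J)=\sum_{s\in J}(f_s-R_s)\,\mathbf 1\{s\text{ is main}\}$$
be the regret of the main copy on $J$. The agent cannot observe $G$, and $G$ may oscillate in sign at every scale.

**Why earnings pay for a restart.** Consider a block inside one segment. The challengers and the filler partition the train episodes, and each has small regret on its own share. Training a challenger therefore costs at most $\rho(|J|)$ against the benchmark, even if the main copy does far better on $J$. Meanwhile, the follow episodes collect $X(J)_+$ on top of the main copy's reward, up to another $\rho(|J|)$. The fees cover both costs, so large earnings make the regret of the block negative.

**Why regret produces earnings.** Grants are too rare to land on a given long interval with large $G$. They land on short nodes inside it, where there is little to earn. Rule (2) lets a short challenger finance longer and longer successors. We need many starting points from which this process never runs out of budget.

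Let $I$ be a node and $\nu$ a nonnegative measure on $I$. For a node $J\subseteq I$, the chain $J=J_1,\dots,J_k$ up to the end of $I$ tiles the part of $I$ from $\min J$ onward, because nodes are nested or disjoint. Call $J$ *viable* if
$$40\rho(|J_1|)+\sum_{l<i}\nu(J_l)\ge40\rho(|J_i|)\quad\text{for all }i\le k,\qquad\text{and}\qquad\sum_{l\le k}\nu(J_l)\ge\frac{\nu(I)}4.\tag{3}$$

**Lemma 1 (Viable nodes).** If $\nu(\{s\})\le1$ for all $s$ and $\nu(I)\ge160\rho(|I|)$, then $\sum_{J\text{ viable}}\rho(|J|)\ge\nu(I)/80$.

To see the use of this lemma, take $p=1/2$ and ignore constants and logarithms. An interval with large regret $G_i$ receives a grant on a viable node with probability about $G_i/\sqrt n$, and then earns about $G_i$. Earnings below $\sqrt n$ thus suggest $\sum_iG_i^2\lesssim n$, and hence $\sum_iG_i\lesssim\sqrt{Sn}$.

The next two lemmas make these arguments precise. Conditionally on the history before the block, both hold on one event of probability at least $1-12K^2\delta_0$.

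**Lemma 2 (Regret produces earnings).** For every episode $t$ of the block,
$$G([t])\le(4m\sigma_t)^{1-p}\big(32Y_t+640\,\iota\rho(n)\big).$$

**Lemma 3 (Regret of a block).** Let $t$ be the last episode played in the block. The regret of the block is at most:

- (a) $67\,\iota\rho(n)$ if $\sigma_t=1$;
- (b) $-183\,\iota\rho(n)$ if $\sigma_t=1$ and the block triggers;
- (c) $c_1\iota^{5/2}\sigma_t^{1-p}\rho(n)$ in every case, where $c_1$ is an absolute constant.

All proofs are in the appendix.

## 7 Related Work

**Forgetting strategies.** Sliding windows and discounting for linear bandits are due to Cheung et al. (2019) and Russac et al. (2019). Touati and Vincent (2020) corrected their analyses to the rate $\Delta^{1/4}K^{3/4}$ and extended discounting to linear MDPs. Zhou et al. (2020) reach the same rate with periodic restarts. Tuning the pace of forgetting with a bandit algorithm is due to Cheung et al. (2019, 2020).

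**Adapting to unknown non-stationarity.** Randomly scheduled exploration at many time scales comes from Auer et al. (2019) and Chen et al. (2019). Wei and Luo (2021) turned it into a black-box reduction. We borrow their doubling blocks, their scheduling probabilities and their division of time into nearly stationary intervals. Suk and Kpotufe (2022) and Abbasi-Yadkori et al. (2023) adapt to changes of the best arm in multi-armed bandits. These methods restart on evidence of a change.

Our chains are a version of the geometric covering intervals of Daniely et al. (2015), whose reduction needs full information. The ingredients we introduce are the budget rule (2), the accounting through filler and follow episodes, and Lemmas 1 and 2.

## 8 Recent Developments

The closest work concerns multi-armed bandits with an oblivious adversary. Qian and Wei (2026) obtain optimal static and dynamic regret simultaneously for deterministic losses. The idea of paying for exploration with negative static regret appears in their work.

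Zhang (2026) treats switching regret for multi-armed bandits, and we claim no novelty for that special case. As we understand it, that algorithm also sets subroutines on dyadic intervals against a main learner and reacts to their accumulated improvement. It is built on exponential weights over the arms, whereas Theorem 1 uses nothing about the base learner beyond its regret.

Rumi et al. (2026) adapt to the number of switches in unconstrained linear bandits. Hu et al. (2026) reach the rate $\Delta^{1/3}K^{2/3}$ for linear bandits with changing action sets, through a blockwise reduction to misspecified bandits. Wang et al. (2026) refine the analysis of weighted strategies for bandits and MDPs.

## 9 Conclusion

We showed that, against an oblivious adversary, any high-probability static regret bound $Cn^p$ with $p\ge1/2$ yields regret $\widetilde{\mathcal O}(CS^{1-p}K^p)$ over $S$ unknown pieces. The reduction preserves computational efficiency and assumes no structure in the underlying problem. Forgetting by restarts is thus optimal once the restarts are timed by surplus reward.

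**Limitations.** Two hypotheses cannot be removed in general: obliviousness (Marinov and Zimmert, 2021) and $p\ge1/2$ (Garivier and Moulines, 2011). Our proof also needs episodic resets, observed rewards, and a known base guarantee that holds with high probability. We have not optimized constants or logarithms. Corollary 1 inherits the suboptimal dependence of LSVI-UCB on $d$ and $H$.

## A Regret Analysis of SFR

### A.1 The Good Event

Fix a block and condition on the history before it. A block of nominal length $n$ is preceded by at least $n-1$ episodes, so $m\le n\le K$. Also $m\le\iota$. We abbreviate $\rho=\rho(n)$, and we use that $\rho(\ell)\ge\sqrt{2\iota\ell}$ for every $\ell$.

We analyse the block with step 4 switched off, until its nominal end or the last of the $K$ episodes. The actual block is a prefix of this run. Below, $t$ ranges over the episodes of this run.

We generate the run from mutually independent sources of randomness:

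- the labels;
- the grants;
- one source for the follow episodes;
- one source for each copy, which supplies its internal coins and the outcomes of the episodes in which it is updated.

This does not change the law of the run, because the environments are fixed in advance. The construction has three consequences. First, $G$ depends only on the labels and on the source of the main copy, so **$G$ is independent of the grants**. Second, whether $J$ is active does not depend on the source of $\mathsf A_J$. Third, the set of active nodes does not depend on the source of the filler. Hence, conditionally on all other sources, each copy runs on a fixed set of episodes, and Definition 1 applies to it.

Put $F_t=\frac1{2m+1}\sum_{s\le t}f_s$, and let $x_{s,J}$ be the value of $x_J$ used in episode $s$. Consider the following events.

**(E1)** For all $t$,
$$\Big|\sum_{s\le t}f_s\mathbf 1\{s\text{ is main}\}-F_t\Big|\le\rho,\qquad\Big|\sum_{s\le t}f_s\mathbf 1\{s\text{ is train}\}-mF_t\Big|\le\rho .$$

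**(E2)** For every completed node $J$ of level $j$,
$$\sum_{s\in J}f_s\big(\mathbf 1\{s\text{ is train-}j\}-\mathbf 1\{s\text{ is main}\}\big)\ge-\rho(|J|).$$

**(E3)** Whenever $\sigma_t=1$, the main copy and the filler each have regret at most $\rho$ on their own episodes in $[t]$. Whenever $J$ is active and $J\cap[t]$ lies in one segment, $\mathsf A_J$ has regret at most $\rho(|J|)$ on its own episodes in $[t]$.

**(E4)** For all $t$,
$$Z_t^{\rm follow}\ge mZ_t^{\rm main}+\sum_{s\le t}\ \sum_{J\ni s\text{ active}}x_{s,J}\,g_s(J)-m\rho .$$

**(E5)** $\sum_J\rho(|J|)\,\xi_J\le3\iota\rho$.

Each one-sided inequality above fails with probability at most $\delta_0$. For (E1) and (E2) this is Hoeffding's inequality, and for (E3) it is Definition 1.

For (E4), condition on everything before the label of episode $s$ is drawn. Let $v$ be the mean reward of the main copy's current policy. Let $v^{(j)}$ be that of the level-$j$ challenger and $x_j$ its weight, with $x_j=0$ if the node is inactive. The increment
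$$R_s\mathbf 1\{s\text{ is follow}\}-mR_s\mathbf 1\{s\text{ is main}\}-\sum_{J\ni s\text{ active}}x_{s,J}\,g_s(J)$$
has absolute value at most $m$. Its conditional mean is
$$\frac1{2m+1}\Big(\sum_j\big(x_jv^{(j)}+(1-x_j)v\big)-mv-\sum_jx_j(v^{(j)}-v)\Big)=0 .$$
Azuma's inequality gives the claim.

For (E5), the variables $\xi_J\rho(|J|)/\rho$ are independent and lie in $[0,1]$. Their means sum to $1$ on each level. Their sum $W$ therefore satisfies $\mathbb Ee^W\le e^{(e-1)m}$, so $W\le2m+\iota\le3\iota$ with probability at least $1-\delta_0$.

These events involve at most $4n+2n+(m+2)n+n+1$ inequalities. The proof of Lemma 2 adds $n$ more. The total failure probability is at most $(m+11)n\delta_0\le12K^2\delta_0$.

### A.2 Viable Nodes: Proof of Lemma 1

Let $s_1=\min I$. Suppose that $s_i\in I$ has been defined and $\nu([s_1,s_i))<\nu(I)/2$. Consider the chain from the node $\{s_i\}$ to the end of $I$. It carries mass greater than $\nu(I)/2>1$, so it has at least two nodes.

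Let $J^{(i)}$ be the *last* node $J$ of this chain for which
$$\nu([s_i,\min J))<40\rho(|J|).\tag{4}$$
The second node of the chain satisfies (4), since $\nu(\{s_i\})\le1$. Hence $J^{(i)}$ exists and $s_{i+1}:=\min J^{(i)}>s_i$.

We check that $J^{(i)}$ is viable. Every later node $J'$ of the chain violates (4), so
$$40\rho(|J'|)\le\nu([s_i,\min J'))<40\rho(|J^{(i)}|)+\nu([s_{i+1},\min J')).$$
This gives the first condition in (3). The mass before $s_{i+1}$ is less than $\nu(I)/2+40\rho(|I|)\le3\nu(I)/4$, which gives the second.

Since the $s_i$ increase strictly, the construction stops at some $k$ with $\nu([s_1,s_{k+1}))\ge\nu(I)/2$. The nodes $J^{(1)},\dots,J^{(k)}$ have different first episodes, so they are distinct. By (4),
$$40\sum_{i\le k}\rho(|J^{(i)}|)\ge\sum_{i\le k}\nu([s_i,s_{i+1}))\ge\nu(I)/2 .\qquad\blacksquare$$

### A.3 Regret Produces Earnings: Proof of Lemma 2

Fix $t$.

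**Step 1: Cutting $[t]$ into pieces.** Every interval in $[n]$ is a disjoint union of at most $2m$ nodes. So $[t]$ can be partitioned into at most $\min\{2m\sigma_t,n\}$ nodes, each inside one segment. Let $N$ be the smallest power of two that is at least their number. Then $N\le\min\{4m\sigma_t,n\}$.

Put $\ell=n/N$, and cut each of these nodes that is longer than $\ell$ into nodes of length $\ell$. This leaves at most $2N$ *pieces*, each of length at most $\ell$. Call a piece $I$ *heavy* if $G(I)\ge160\rho(\ell)$. The other pieces contribute at most
$$320N\rho(\ell)=320N^{1-p}\rho\tag{5}$$
to $G([t])$.

**Step 2: Removing the oscillations.** On each heavy piece $I$ we construct a nonnegative measure $\nu$ such that $\nu(I)=G(I)$ and $\nu(J)\le G(J)_+$ for every node $J\subseteq I$.

We proceed from the top down. If $J$ has halves $J'$ and $J''$, then $\nu(J)\le G(J)_+\le G(J')_++G(J'')_+$. So $\nu(J)$ can be split between the halves while preserving the bound. We split it in proportion to $G(J')_+$ and $G(J'')_+$.

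In particular $\nu(\{s\})\le1$, so Lemma 1 applies. The set of viable nodes of $I$ is a function of $G$. Say that $I$ is *hit* if one of them receives a grant.

**Step 3: A hit piece yields earnings.** By (E2) and (E3), every active node $J\subseteq I$ satisfies $X(J)\ge G(J)-2\rho(|J|)$. Hence
$$X(J)_+\ge\nu(J)-2\rho(|J|).\tag{6}$$

Let $J_1$ be a viable node with a grant, and let $J_1,\dots,J_k$ be its chain to the end of $I$. The grant makes $J_1$ active. Suppose that $J_1,\dots,J_{i-1}$ are active. Then (2), (6), (3) and (1) give
$$B(J_i)\ge40\rho(|J_1|)+\sum_{l<i}\big(\nu(J_l)-6\rho(|J_l|)\big)\ge40\rho(|J_i|)-36\rho(|J_i|)=4\rho(|J_i|).$$
By induction the whole chain is active. Using (6), (3) and (1) again,
$$\sum_{l\le k}X(J_l)_+\ge G(I)/4-14\rho(|I|)\ge G(I)/8 .$$
The pieces are disjoint subsets of $[t]$, so
$$\sum_{I\text{ hit}}G(I)\le8Y_t.\tag{7}$$

**Step 4: Enough pieces are hit.** In this step we condition only on $G$, which leaves the law of the grants unchanged. Put
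$$q=(\ell/n)^{1-p}=N^{p-1},\qquad u_I=\frac{q\,G(I)}{80\rho(\ell)} .$$
Every heavy piece has $u_I\ge q$.

Since $p\ge1/2$, the ratio $(|J|/n)^{1-p}/\rho(|J|)$ is nonincreasing in $|J|$. It is therefore at least $q/\rho(\ell)$ for every node inside a piece. By Lemma 1, the grant probabilities of the viable nodes of $I$ sum to at least $u_I$. So $I$ is hit with probability at least $1-e^{-u_I}$, independently across pieces. It follows that
$$\mathbb E\exp\big(-u_I\mathbf 1\{I\text{ hit}\}\big)\le1-(1-e^{-u_I})^2=e^{-\psi(u_I)},\qquad\psi(u)=u-\log(2-e^{-u}).$$

We have $\psi(0)=0$. The derivative $\psi'(u)=2(1-e^{-u})/(2-e^{-u})$ is increasing, and it is at least $u/2$ on $[0,1]$. Hence $\psi(q)\ge q^2/4$, and convexity gives $\psi(u)\ge qu/4$ for all $u\ge q$. By independence and Markov's inequality, with probability at least $1-\delta_0$,
$$\sum_{I\text{ hit}}u_I\ge\frac q4\sum_{I\text{ heavy}}u_I-\iota .$$
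We add this inequality, for each $t$, to the good event.

Now combine it with (7) and with $\rho(\ell)/q=N^{1-2p}\rho\le\rho$:
$$\sum_{I\text{ heavy}}G(I)\le\frac4q\Big(8Y_t+\frac{80\,\iota\rho(\ell)}q\Big)\le N^{1-p}\big(32Y_t+320\,\iota\rho\big).$$
Adding (5) and using $N\le4m\sigma_t$ completes the proof. $\blacksquare$

### A.4 Regret of a Block: Proof of Lemma 3

**The cost of challengers.** Let $\Phi_t=\sum\rho(|J|)$, where the sum is over the active nodes that have started by episode $t$. Sum (2) over these nodes. Each node has at most one successor and passes on a nonnegative amount, so
$$\sum_JB(J)\le40\sum_J\rho(|J|)\xi_J+\sum_J\big(B(J)-4\rho(|J|)+X_t(J)_+\big).$$
Cancelling the budgets and applying (E5) gives
$$\Phi_t\le Y_t/4+30\,\iota\rho.\tag{8}$$

**The follow episodes.** Step 3 of the algorithm is projected gradient ascent on $[0,1]$, with step size $\eta=|J|^{-1/2}$ and gradients in $[-1,1]$. On every prefix of $J$, its regret against a fixed point is at most $1/(2\eta)+\eta|J|/2=\sqrt{|J|}\le\rho(|J|)$. Comparing with the points $0$ and $1$ gives
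$$\sum_{s\in J,\ s\le t}x_{s,J}\,g_s(J)\ge X_t(J)_+-\rho(|J|).$$
By (E4), therefore,
$$Z_t^{\rm follow}\ge mZ_t^{\rm main}+Y_t-\Phi_t-m\rho .$$

**Decomposition.** Put $a=F_t-Z_t^{\rm main}$ and $b=mF_t-Z_t^{\rm train}$, so that $D_t=b-ma$. The regret of the block is $\mathcal R=a+b+(mF_t-Z_t^{\rm follow})$. Hence
$$\mathcal R\le(m+1)a+b-Y_t+\Phi_t+m\rho.\tag{9}$$

**Parts (a) and (b).** Suppose $\sigma_t=1$. Each train episode belongs to the filler or to exactly one challenger. So (E1) and (E3) give
$$a\le2\rho,\qquad b\le2\rho+\Phi_t .$$
By (8) and (9),
$$\mathcal R\le(3m+4)\rho+2\Phi_t-Y_t\le67\,\iota\rho-Y_t/2 .$$
This proves (a). It also proves (b) when $Y_t\ge500\,\iota\rho$.

If instead $D_t\ge500\,\iota\rho$, substitute $ma=b-D_t$ into (9):
$$\mathcal R\le a+2b-D_t-Y_t+\Phi_t+m\rho\le(m+6)\rho+3\Phi_t-Y_t-D_t\le97\,\iota\rho-D_t .$$
This is at most $-403\,\iota\rho$, which completes (b).

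**Part (c).** The block did not trigger before episode $t$, and each statistic increases by at most $m$ per episode. So $Y_t\le501\,\iota\rho$ and $D_t\le501\,\iota\rho$. Substituting $b=ma+D_t$ into (9) and using (8),
$$\mathcal R\le(2m+1)a+532\,\iota\rho .$$
By (E1) and Lemma 2,
$$a\le G([t])+\rho\le\mathcal O\big((m\sigma_t)^{1-p}\iota\rho\big).$$
The claim follows because $m^{2-p}\le\iota^{3/2}$. $\blacksquare$

### A.5 Final Regret Analysis: Proof of Theorem 1

There are at most $K$ blocks. So Lemma 3 holds for all of them with probability at least $1-12K^3\delta_0=1-\delta$.

An *epoch* is a maximal run of blocks with nominal lengths $1,2,4,\dots$. Every epoch, except possibly the last, ends with a trigger. Let epoch $e$ contain $K_e$ episodes and meet $S_e$ segments.

Suppose that $S_e=1$ and that the epoch ends with a trigger in a block of nominal length $n$. By Lemma 3(a) and (b), its regret is at most
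$$\Big(67\sum_{i\ge1}2^{-i/2}-183\Big)\iota\rho(n)<0 .$$

Let $\mathcal E$ be the set of all other epochs. Each of them either has $S_e\ge2$ or is the last epoch. Since $\sum_e(S_e-1)\le S-1$, we have $\sum_{e\in\mathcal E}S_e\le2S$.

Every block of epoch $e$ has nominal length at most $K_e$, and the nominal lengths grow geometrically. By Lemma 3(c), the regret of the epoch is at most $4c_1\iota^{5/2}CS_e^{1-p}K_e^p$. Hölder's inequality now gives
$$\mathrm{Regret}(K)\le4c_1\iota^{5/2}C\sum_{e\in\mathcal E}S_e^{1-p}K_e^p\le4c_1\iota^{5/2}C\,(2S)^{1-p}K^p .\qquad\blacksquare$$

## B Remaining Proofs

### B.1 Proof of Proposition 2

Fix an algorithm and $\varepsilon>0$. We choose the $S$ pieces from left to right. Once the first $i-1$ pieces are fixed, consider the learner that simulates the algorithm on them internally and then continues for $n_i$ real episodes. This is a randomized algorithm for the static problem. So some member of the problem of length $n_i$ forces expected regret at least $\mathfrak R_1(n_i)-\varepsilon$, and we take it as piece $i$.

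Later choices do not affect the regret on earlier pieces. Summing over $i$ and letting $\varepsilon\to0$ proves the claim. $\blacksquare$

### B.2 Proof of Corollary 1

Take $f_t=V^\star_{t,1}(s_{t,1})/H$. For an interval $I$, put $\Delta_I=\sum_{t:\ t,t+1\in I}\Delta_t$.

**Lemma 4.** For LSVI-UCB, with $p=1/2$ and $C=\widetilde{\mathcal O}(d^{3/2}H)$, the benchmark $f$ is attainable on every interval $I$ with $\Delta_I\le d/\sqrt{|I|}$.

*Proof.* We follow the analysis of Jin et al. (2020b), with one extra bias term. Number the episodes of $E\subseteq I$ as $k=1,\dots,n$, and write $\phi_{k,h}=\phi(s_{k,h},a_{k,h})$. The algorithm computes
$$\Lambda_{k,h}=\mathbf I+\sum_{\tau<k}\phi_{\tau,h}\phi_{\tau,h}^\top,\qquad w_{k,h}=\Lambda_{k,h}^{-1}\sum_{\tau<k}\phi_{\tau,h}\big(r_{\tau,h}(s_{\tau,h},a_{\tau,h})+V_{k,h+1}(s_{\tau,h+1})\big).$$
It acts greedily with respect to $Q_{k,h}$, which is $\phi^\top w_{k,h}+\beta\|\phi\|_{\Lambda_{k,h}^{-1}}$ clipped to $[0,H]$. Here $V_{k,h}=\max_aQ_{k,h}$ and $V_{k,H+1}=0$. We take $\beta=c_2dH\sqrt{\iota'}$ with $\iota'=\log(2dHK/\delta_0)$.

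Fix $k$ and $h$. Let $w^\circ=\theta_{k,h}+\int V_{k,h+1}\,d\mu_{k,h}$, so that $\|w^\circ\|\le2H\sqrt d$. The $\tau$-th regression target equals $\phi_{\tau,h}^\top w^\circ+\epsilon_\tau+e_\tau$, where
$$\epsilon_\tau=V_{k,h+1}(s_{\tau,h+1})-[P_{\tau,h}V_{k,h+1}](s_{\tau,h},a_{\tau,h}),\qquad|e_\tau|\le H\Delta_I .$$

For the noise we use the uniform self-normalized bound of Jin et al. (2020b, Lemmas B.2, D.4 and D.6). It requires only that the states form an adapted process. With probability at least $1-\delta_0/2$, for all $k$ and $h$, it gives
$$\Big\|\sum_{\tau<k}\phi_{\tau,h}\epsilon_\tau\Big\|_{\Lambda_{k,h}^{-1}}\le c_3dH\sqrt{\iota'+\log(1+c_2)},$$
where $c_3$ is an absolute constant.

For the bias we use the projection bound of Zanette et al. (2020). The matrix $U$ with rows $\phi_{\tau,h}^\top$ satisfies $U\Lambda_{k,h}^{-1}U^\top\preceq\mathbf I$, so
$$\Big\|\sum_{\tau<k}\phi_{\tau,h}e_\tau\Big\|_{\Lambda_{k,h}^{-1}}\le\|e\|_2\le H\Delta_I\sqrt n\le dH .$$

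We have $w_{k,h}-w^\circ=\Lambda_{k,h}^{-1}\big(\sum_{\tau<k}\phi_{\tau,h}(\epsilon_\tau+e_\tau)-w^\circ\big)$. So, for a large enough absolute constant $c_2$, at every state-action pair,
$$\big|\phi^\top w_{k,h}-r_{k,h}-P_{k,h}V_{k,h+1}\big|\le\beta\|\phi\|_{\Lambda_{k,h}^{-1}} .$$

Backward induction on $h$ gives $V_{k,h}\ge V^\star_{k,h}$. Unrolling along the trajectory of episode $k$ gives
$$H(f_k-R_k)\le2\beta\sum_h\|\phi_{k,h}\|_{\Lambda_{k,h}^{-1}}+\sum_h\Big([P_{k,h}V_{k,h+1}](s_{k,h},a_{k,h})-V_{k,h+1}(s_{k,h+1})\Big).$$
Sum over $k$. For the first term, use Cauchy–Schwarz and the elliptical potential bound $\sum_k\|\phi_{k,h}\|^2_{\Lambda_{k,h}^{-1}}\le2d\log(1+n)$. For the second, use Azuma's inequality with failure probability $\delta_0/2$. The total is $\mathcal O(d^{3/2}H^2\iota'\sqrt n)$, and dividing by $H$ proves the lemma. $\blacksquare$

The $L$ stationary intervals satisfy the condition of Lemma 4. Theorem 1, multiplied by $H$, then gives the first bound of Corollary 1.

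For the second bound, partition $[K]$ greedily from the left into maximal intervals $I_1,\dots,I_S$ that satisfy the condition. For $i<S$, maximality gives $\sum_{t\in I_i}\Delta_t>d/\sqrt{2|I_i|}$. By Jensen's inequality,
$$\Delta\ge\frac d{\sqrt2}\sum_{i<S}|I_i|^{-1/2}\ge\frac{d\,(S-1)^{3/2}}{\sqrt{2K}} .$$
So $S\le1+(2\Delta^2K/d^2)^{1/3}$, and Theorem 1 gives the second bound.

In both cases we pass from realized rewards to values as in Section 2.2, and rescale $\delta$. $\blacksquare$

### B.3 Proofs of Proposition 1 and Corollary 2

We use the following published bounds on the regret against a fixed comparator over $n$ episodes with adversarial rewards. Each holds with probability $1-\delta'$, with polylogarithmic dependence on $1/\delta'$.

| Setting | Static regret | Source |
|---|---|---|
| Contextual bandits | $\widetilde{\mathcal O}(\sqrt{nA\log\lvert\Pi\rvert})$ | Beygelzimer et al. (2011) |
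| Linear bandits | $\widetilde{\mathcal O}(d\sqrt n)$ | Zimmert and Lattimore (2022) |
| Convex bandits | $\widetilde{\mathcal O}(d^{7/2}\sqrt n)$ | Fokkema et al. (2024) |
| Layered tabular MDPs, fixed unknown kernel, bandit feedback | $\widetilde{\mathcal O}(H\lvert\mathcal X\rvert\sqrt{\lvert\mathcal A\rvert n})$ | Jin et al. (2020a) |
| Linear MDPs, fixed unknown kernel, revealed rewards | $\widetilde{\mathcal O}(\mathrm{poly}(d,H,\log\lvert\mathcal A\rvert)\sqrt n)$ | Cassel and Rosenberg (2024) |

If an algorithm needs its horizon, we run it in phases of doubling length. Its bound also covers an unfinished phase, because that phase can be padded with episodes in which all policies have the same reward. A bound on mean rewards transfers to realized rewards by Azuma's inequality.

Thus the value of a fixed comparator is attainable, with $p=1/2$, on every interval in the bandit settings. In the MDP settings it is attainable on every interval with a constant kernel. Cutting $[K]$ at the switches of the comparator, and at the changes of the kernel, gives at most $S$ intervals for bandits and at most $S+L_P-1$ for MDPs. Theorem 1 gives the stated bounds. $\blacksquare$
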